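# A Bernstein–von Mises theorem for predictive recursion marginal likelihood with unknown smooth nuisance densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive recursion yields a marginal likelihood for a structural parameter in one pass through the data. We show that, with Dirichlet process weights and a bandwidth that shrinks without disturbing the predictive density, this likelihood eliminates an unknown smooth density at no first-order cost. The density need not be a mixture, and if it is one, its mixing distribution may be discrete or singular. The global maximizer is semiparametrically efficient. Confidence sets based on the Hessian, the likelihood ratio and the bootstrap are asymptotically valid, and a Bernstein–von Mises theorem holds. These conclusions allow data-dependent weights and bandwidths, and they also hold for the predictive recursion profile likelihood. The examples are regression with unknown errors, random-intercept models, independent component analysis and dimension reduction.

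*Keywords and phrases.* Bootstrap; Dirichlet process mixture; efficient score; filtering algorithm; marginal likelihood; profile likelihood.

## 1 Introduction

Suppose the density of independent observations $S_1,\dots,S_n$ is to be fitted by a mixture $\int p(s\mid u)f(u)\,du$. The predictive recursion of Newton et al. (1998) starts from a guess $f_0$ and weights $w_i\in(0,1)$, and computes
$$
m_{i-1}(s)=\int p(s\mid u)f_{i-1}(u)\,du,\qquad f_i(u)=(1-w_i)f_{i-1}(u)+w_i\frac{p(S_i\mid u)f_{i-1}(u)}{m_{i-1}(S_i)}. \tag{1}
$$
When the kernel or the $S_i$ depend on a structural parameter $\theta$, a run at each $\theta$ produces two likelihoods,
$$
L^{\rm M}_n(\theta)=\prod_{i=1}^n m_{i-1}(S_i),\qquad L^{\rm P}_n(\theta)=\prod_{i=1}^n m_n(S_i). \tag{2}
$$
The second is the profile likelihood of Tao et al. (1999). The first was derived by Martin and Tokdar (2011) as a filter approximation to a Dirichlet process mixture marginal likelihood. Martin and Han (2016) apply it to regression residuals.

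Martin and Tokdar (2011) proved that a normalized $\log L_n^{\rm M}$ converges pointwise, and hence that its maximizer is consistent over a finite parameter set. They left open consistency over compact sets, asymptotic normality, the validity of Hessian and bootstrap intervals, the use of data-dependent weights, and any theory for $L_n^{\rm P}$. Martin (2018) surveys the subject, and Lin and Tokdar (2026) extend the consistency result to density regression. We know of no published distribution theory for either likelihood.

A fixed kernel presents two obstacles. First, the true density may not be a mixture of that kernel. Second, even if it is, the Kullback–Leibler rate of about $n^{-1/3}$ in Martin and Tokdar (2009) permits an error of about $n^{2/3}$ in the log likelihood, while the score has size $n^{1/2}$. Indeed, with a two-point random intercept and $n=500$, Martin and Tokdar (2011, Table 1) found 80% coverage for a nominal 95% interval.

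In this paper the bandwidth shrinks during the recursion, and the variance removed from the kernel is passed to the mixing density. Section 2 shows that this is still a filter approximation to a Dirichlet process mixture. Section 3 answers all of the questions above for this recursion. The central result requires no model. If the recursion is run on a statistic $S_\theta(Y_i)$ whose true density is $g_\theta$, then both log likelihoods in (2) agree with
$$
\sum_{i=1}^n\log g_\theta\{S_\theta(Y_i)\}
$$
in value, gradient and Hessian, to the accuracy that first-order inference requires. In a semiparametric model, $\theta\mapsto g_\theta$ is the least favorable curve in the sense of Severini and Wong (1992), and efficiency follows. Section 4 gives examples.

Efficient estimators in such examples have been constructed by other means (Bickel 1982; Chen and Bickel 2006; Ma and Zhu 2013). Posterior and bootstrap theory is available for nonparametric profile likelihoods and M-estimators (Lee et al. 2005; Cheng and Huang 2010), but neither likelihood in (2) has that form. The closest Bernstein–von Mises theorems for Dirichlet process mixtures treat symmetric regression errors (Chae et al. 2019) and correctly specified semiparametric mixtures (Franssen et al. 2024). What is new here is that a single one-pass likelihood supports all of these forms of inference across a general class of models.

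## 2 A filter approximation with shrinking bandwidth

Let $\varphi_v$ be the $N(0,vI_d)$ density and let $H_v$ denote convolution with it. The initial guess is the Cauchy density $f_0(u)\propto(1+|u|^2)^{-(d+1)/2}$ on $\mathbb R^d$.

**Algorithm.** Choose $\alpha\ge1$ and $\eta>0$. Put $N_i=\alpha+i$, $w_i=1/N_i$, $\sigma_i=N_i^{-\eta}$ and $v_i=\sigma_i^2$. With $m_i=H_{v_{i+1}}f_i$, compute for $i=1,\dots,n$
$$
\pi_i(s,u)=\frac{\varphi_{v_i}(s-u)f_{i-1}(u)}{m_{i-1}(s)},\qquad f_i=H_{v_i-v_{i+1}}\{(1-w_i)f_{i-1}+w_i\pi_i(S_i,\cdot)\}. \tag{3}
$$

The expression in braces is the update (1). The convolution that follows it lets the bandwidth change while the mixture stays fixed. As a result,
$$
N_im_i=N_{i-1}m_{i-1}+H_{v_i}\pi_i(S_i,\cdot),\qquad \int\pi_i(s,\cdot)\,m_{i-1}(s)\,ds=f_{i-1}. \tag{4}
$$
Thus $m_i$ is a martingale when each $S_i$ is drawn from $m_{i-1}$, as it is for (1) (Fortini and Petrone 2020). Recursive kernel estimates also use shrinking bandwidths (Wolverton and Wagner 1969; see Christensen et al. 2026 for kernel estimates as predictive rules), but they lack this property.

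For the Bayesian interpretation, let $u(\cdot)$ be a Brownian path with $u(0)\sim f_0$. Give the distribution of $u$ a Dirichlet process prior with this base measure and precision $\alpha$, and let observation $i$ have kernel $\varphi_{v_i}\{s-u(v_1-v_i)\}$. The filter of Martin and Tokdar (2011, Section 2) is then (1) on path space. Its first $i$ updates involve the path only up to time $v_1-v_i$, so the updated density of $u(v_1-v_{i+1})$ is the $f_i$ in (3).

We consider data $Y_1,\dots,Y_n$ whose density with respect to a measure $\nu$ is modeled as
$$
c_\theta(y)\prod_{k=1}^{k_0}g^k\{S^k_\theta(y)\}^{\kappa_k},\qquad \kappa_k\in\{-1,1\}. \tag{5}
$$
Here $c_\theta$ and the statistics $S^k_\theta$ are known, and the densities $g^k$ are unknown. Negative exponents allow conditional densities. The law of any covariates can be absorbed into $\nu$ and is never estimated.

Let $\lambda$ specify $\alpha$, $\eta$ and an ordering of the data for each statistic. Run (3) on $S_\theta^k(Y_1),\dots,S_\theta^k(Y_n)$ in that order, and let $L^k_{n,\lambda}(\theta)$ be either likelihood in (2). Define
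$$
L_n(\theta)=\sum_{\lambda\in\Lambda_n}\omega_\lambda\prod_{i=1}^nc_\theta(Y_i)\prod_{k=1}^{k_0}L^k_{n,\lambda}(\theta)^{\kappa_k},\qquad \hat\theta_n\in\arg\max_{\theta\in\Theta}L_n(\theta). \tag{6}
$$
The probability vector $\omega$ does not depend on $\theta$, but it may depend on the data in any way. This covers joint maximization over $(\theta,\lambda)$, a prior on $(\alpha,\eta)$, and averaging over random permutations.

## 3 Asymptotic theory

### 3.1 Notation and preliminaries

The $Y_i$ are independent with common law $P$. The set $\Theta\subset\mathbb R^D$ is compact and lies in a bounded open set $O$. The first three assumptions concern a single statistic $S_\theta$ with values in $\mathbb R^d$.

**Assumption 1.** For every $y$, the map $\theta\mapsto S_\theta(y)$ extends holomorphically to a fixed complex neighborhood of $\bar O$ and is bounded there by $B(y)\ge1$. All moments of $B(Y)$ are finite.

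**Assumption 2.** For $\theta\in O$, the variable $S_\theta(Y)$ has a positive density $g_\theta$ under $P$. For some integer $r>1+d/2$, the function $\log g_\theta(s)$ and its partial derivatives in $(\theta,s)$ up to order $r$ are continuous and bounded in absolute value by $C(1+|s|)^C$.

**Assumption 3.** The set $\Lambda_n$ is chosen independently of the data and has at most $n^C$ elements. Writing $\alpha=n^a$, the pairs $(a,\eta)$ lie in a fixed compact subset of
$$
\mathcal T=\{(a,\eta):\ d\eta<a<1/2-\eta,\ \ \eta>1/(4r-2)\}.
$$

Because $r>1+d/2$, the triangle $\mathcal T$ contains points with $\eta=1/(2r+d)$. This is the usual bandwidth exponent for estimating an $r$-smooth density, so undersmoothing is not required. When $d=1$, the choice $\alpha=n^{1/4}$, $\eta=1/5$ is allowed for every $r\ge2$.

For inference, let $p_\theta$ be (5) with each $g^k$ replaced by $g^k_\theta$, the density of $S^k_\theta(Y)$ under $P$.

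**Assumption 4.** On $O$, $\log c_\theta(y)$ and its first two derivatives in $\theta$ are continuous and bounded by $CB(y)^C$. Each $p_\theta$ is a probability density under which $S^k_\theta$ has density $g_\theta^k$, for every $k$. Each moment of $B$ under $p_\theta$ is bounded in $\theta$.

**Assumption 5.** $P$ has density $p_{\theta_0}$ for exactly one $\theta_0\in\Theta$, which is an interior point. The score $\dot\ell=\nabla\log p_\theta|_{\theta_0}$ has a nonsingular covariance matrix $\mathcal I$.

These assumptions make $\dot\ell$ the efficient score. To see this, note that for bounded continuous $\psi$,
$$
\int\psi(S_\theta^k)(p_\theta-p_{\theta_0})\,d\nu=0 .
$$
The moment bounds make $\theta\mapsto p_\theta$ twice differentiable in $L^1(\nu)$. Dividing by $|\theta-\theta_0|$ and letting $\theta\to\theta_0$ along a line gives $\mathsf E\{\psi(S^k_{\theta_0})\dot\ell\}=0$. So $\dot\ell$ is orthogonal to every nuisance score of (5), and it differs from the ordinary score by a nuisance score.

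### 3.2 Main results

For a single statistic, let $L_{n,\lambda}$ be either likelihood in (2), computed from (3), and put
$$
R_\lambda(\theta)=\log L_{n,\lambda}(\theta)-\sum_{i=1}^n\log g_\theta\{S_\theta(Y_i)\}.
$$

**Theorem 1.** *Under Assumptions 1–3, for every fixed $\theta_0\in\Theta$,*
$$
\max_{\lambda}\sup_{\Theta}|R_\lambda|=o_P(n^{1/2}),\qquad \max_\lambda|\nabla R_\lambda(\theta_0)|=o_P(n^{1/2}),\qquad \max_\lambda\sup_\Theta|\nabla^2R_\lambda|=o_P(n).
$$
*The same holds when the $Y_i$ in both terms of $R_\lambda$ are replaced by a nonparametric bootstrap sample, with probability taken over the sample and the resample.*

*Proof.* See Appendices 1 and 2. ∎

**Theorem 2.** *Suppose each statistic satisfies Assumptions 1–3, and that Assumptions 4 and 5 hold. Let $L_n$ in (6) be formed from marginal or profile likelihoods, with any $\omega$. Put $\Delta_n=n^{-1/2}\sum_i\dot\ell(Y_i)$.*

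*(a) $n^{1/2}(\hat\theta_n-\theta_0)=\mathcal I^{-1}\Delta_n+o_P(1)$. Hence $\hat\theta_n$ is asymptotically normal and efficient.*

*(b) $-n^{-1}\nabla^2\log L_n(\hat\theta_n)\to\mathcal I$ in probability, and $2\log\{L_n(\hat\theta_n)/L_n(\theta_0)\}\to\chi^2_D$ in law.*

*(c) Let $\varpi$ be a prior density on $\Theta$ that is continuous and positive at $\theta_0$. The total variation distance between the density proportional to $L_n\varpi$ and $N\{\hat\theta_n,(n\mathcal I)^{-1}\}$ tends to zero in probability. Moreover,*
$$
\int L_n\varpi\,d\theta=L_n(\hat\theta_n)\,\varpi(\theta_0)\,(2\pi/n)^{D/2}(\det\mathcal I)^{-1/2}\{1+o_P(1)\}.
$$

*(d) Let $\hat\theta_n^*$ be computed from a bootstrap sample, with any $\omega^*$. The conditional law of $n^{1/2}(\hat\theta^*_n-\hat\theta_n)$ given the data converges weakly to $N(0,\mathcal I^{-1})$, in probability.*

*Proof.* Let $R_\lambda$ now denote the signed sum of the remainders for the $k_0$ statistics. Then
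$$
\log L_n=\sum_i\log p_\theta(Y_i)+R,\qquad R=\log\sum_\lambda\omega_\lambda e^{R_\lambda}.
$$
Put $t=n^{1/2}(\theta-\theta_0)$. Use Taylor's formula and Theorem 1 on a fixed ball about $\theta_0$, and the first bound of Theorem 1 outside it. Uniformly on $\Theta$,
$$
|R(\theta)-R(\theta_0)|\le\max_\lambda|R_\lambda(\theta)-R_\lambda(\theta_0)|\le o_P(1)(1+|t|^2).
$$

Differentiating $\int p_\theta\,d\nu=1$ gives $\mathsf E\dot\ell=0$ and $\mathsf E\nabla^2\log p_{\theta_0}=-\mathcal I$. The functions $\log p_\theta$ and $\nabla^2\log p_\theta$ are continuous in $\theta$ with integrable envelopes, so they obey the uniform law of large numbers. Also $\mathsf E\log p_\theta$ is continuous and uniquely maximized at $\theta_0$. Therefore
$$
\log\{L_n(\theta)/L_n(\theta_0)\}=t'\Delta_n-\tfrac12t'\mathcal It+o_P(1)
$$
uniformly for bounded $t$. For some $c>0$, the left side is also at most $O_P(1)-c|t|^2$ on all of $\Theta$, with probability tending to one. Maximizing gives (a) and the $\chi^2$ limit. Exponentiating and integrating gives (c).

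The matrix $\nabla^2R$ is a weighted average of the $\nabla^2R_\lambda$ plus a weighted covariance of the $\nabla R_\lambda$. By (a) and Theorem 1, $\max_\lambda|\nabla R_\lambda(\hat\theta_n)|=o_P(n^{1/2})$. Thus $\nabla^2R(\hat\theta_n)=o_P(n)$, which completes (b).

Under the joint law of sample and resample, the uniform laws of large numbers still hold, and $\Delta_n^*=n^{-1/2}\sum_i\dot\ell(Y_i^*)=O_P(1)$. The same argument therefore gives
$$
n^{1/2}(\hat\theta_n^*-\hat\theta_n)=\mathcal I^{-1}(\Delta_n^*-\Delta_n)+o_P(1).
$$
Part (d) follows from the bootstrap central limit theorem for a mean with finite variance (Bickel and Freedman 1981). ∎

## 4 Examples

### 4.1 Regression with an unknown error density

Let $Y=(X,V)$ with $V=X'\theta+Z$. The covariate $X$ is bounded, has nonsingular covariance and is independent of $Z$. Suppose $Z$ has all moments and a positive density $g$, and that $\log g$ has two continuous, polynomially bounded derivatives. No symmetry is assumed.

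Take $c_\theta=1$ and $S_\theta=V-X'\theta$. Then $g_\theta(s)=\mathsf E\,g\{s+X'(\theta-\theta_0)\}$. Its derivatives up to order two are bounded by $C(1+|s|)^Cg_\theta(s)$, so Assumption 2 holds with $r=2$. Under $p_\theta$ the residual has density $g_\theta$ and is independent of $X$, which gives Assumption 4. Equality of $p_\theta$ and $p_{\theta_0}$ forces $X'(\theta-\theta_0)$ to be constant, hence $\theta=\theta_0$. Finally,
$$
\dot\ell=-(X-\mathsf EX)\frac{g'}{g}(Z),\qquad \mathcal I=\operatorname{Cov}(X)\int\frac{g'^2}{g}.
$$
Theorem 2 applies, and the slopes are estimated as well as if $g$ were known up to location.

Heavy tails can be handled by taking $S_\theta=\operatorname{arsinh}(V-X'\theta)$ and putting the Jacobian into $c_\theta$. For every Student-$t$ error law, including the Cauchy, this statistic has exponential tails and the derivatives of $\log g_\theta$ are bounded.

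### 4.2 Random-intercept regression models

Let $V_j=U+X_j'\beta+\gamma Z_j$ for $j=1,\dots,q$, with $q\ge2$ and $\theta=(\beta,\gamma)$, where $\gamma$ is bounded away from zero. The $Z_j$ are independent standard normal variables, the covariates are bounded, and the errors, the covariates and $U$ are mutually independent. Assume that no nonzero vector $b$ makes all the $X_j'b$ equal to one constant. The law $F$ of $U$ is arbitrary, subject to having all moments.

Take $S_\theta=\bar V-\bar X'\beta$, and let $c_\theta$ be the normal density of the within-subject contrasts. At $\theta_0$ the statistic has density $g=F*\varphi_{\gamma_0^2/q}$. Since $g(s)\ge c\exp(-Cs^2)$, the conditional moments of $|s-U|$ given $S_{\theta_0}=s$ grow at most polynomially in $s$. So do all derivatives of $\log g$. The assumptions now follow as in Section 4.1. The information is block diagonal, with blocks
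$$
\gamma_0^{-2}\,\mathsf E\sum_j(X_j-\bar X)(X_j-\bar X)'+\operatorname{Cov}(\bar X)\int\frac{g'^2}g\qquad\text{and}\qquad\frac{2(q-1)}{\gamma_0^2}.
$$
Thus Hessian and bootstrap intervals have the correct limiting coverage for every such $F$, including a two-point law.

Among regular estimators, nothing is lost by ignoring that $g$ is a normal mixture. In the mixture model, the paths $(1-t)F+t\delta_u$ have scores $\varphi_{\gamma_0^2/q}(\cdot-u)/g-1$. By completeness of the normal location family, these span a dense subspace of the centered functions in $L^2(g)$. The convolution bound for that model (van der Vaart 1998, Theorem 25.20, which allows a convex tangent cone) is therefore again $\mathcal I^{-1}$.

### 4.3 Independent components and dimension reduction

Suppose $Y$ has a Lebesgue density $p(y)\le C\exp(-|y|^c)$ whose logarithm has $r$ continuous, polynomially bounded derivatives. Then Assumptions 1 and 2 hold for any linear statistic of dimension $d<2r-2$ whose matrix has full rank on $\bar O$ and depends analytically on $\theta$.

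Indeed, complete the statistic locally to coordinates $(s,z)$, so that $g_\theta(s)$ is an integral of $p$ over $z$. This gives $g_\theta(s)\ge\exp\{-C(1+|s|)^C\}$. Differentiation multiplies the integrand by at most a polynomial in $(s,z)$. For large $C'$, the region $|z|>(1+|s|)^{C'}$ contributes at most $Cg_\theta(s)$, and the rest contributes at most a polynomial in $s$ times $g_\theta(s)$.

In independent component analysis, $W_0Y$ has independent coordinates $Z_k$ with densities $g^k$, at most one of which is normal. Let $\Theta$ be a compact set of invertible matrices with unit diagonal. Suppose it contains $W_0$ in its interior and no other version of $W_0$ with permuted and rescaled rows. Take $c_W=|\det W|$ and $S_W^k=(WY)_k$. Assumption 4 is immediate, and identifiability is due to Comon (1994). The score in the direction $EW_0$ is
$$
\sum_{k\ne l}E_{kl}(Z_l-\mathsf EZ_l)(\log g^k)'(Z_k).
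$$
Its variance is positive unless $E$ is diagonal, because variance times Fisher information exceeds one for a non-normal law. Diagonal directions are excluded by the normalization. Theorem 2 therefore holds with one scalar recursion per component and $r=2$.

In dimension reduction, $V$ depends on $X$ only through $A_\theta X$. This is (5) with $S^1_\theta=(V,A_\theta X)$, $S^2_\theta=A_\theta X$, $c_\theta=1$ and exponents $1$ and $-1$. Assumption 4 holds by construction. Theorem 2 applies when $(X,V)$ has a density as above and the parametrization satisfies Assumption 5.

## 5 Discussion

The results concern the recursion (3). They do not establish asymptotic normality for (1) with a fixed kernel. They also require the form (5), which excludes the random-intercept logistic model with covariates. In Section 4.2 the recursion estimates the density of the subject-level residual, and not $F$ itself.

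The precision $\alpha$ grows with $n$ so that no single observation dominates the local estimate, even in the tails. We do not know whether a fixed $\alpha$ suffices, and we do not claim that $\mathcal T$ is the largest valid range. Finite-sample behavior has not been studied here.

Within $\mathcal T$, the marginal and profile likelihoods give the same first-order inference about $\theta$. The weights, the bandwidth and the order of the data also have no first-order effect.

## Appendix 1: The main estimate

Fix one statistic and one $\lambda$. Since the data are exchangeable, we take them in their natural order. Put $\sigma=\sigma_{n+1}\asymp n^{-\eta}$ and $\rho=\alpha+n^{1-2r\eta}$. By Assumption 3, for some $c>0$ and all large $n$,
$$
\sigma_1\le n^{-c},\qquad \sigma^{-d}\le n^{-c}\alpha,\qquad \rho/\sigma\le n^{1/2-c}. \tag{7}
$$

The constants $c,C$ may change from line to line. We write $x\preceq y$ for $x\le n^{o(1)}y$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event has *high probability* if its complement has negligible probability. All bounds are uniform in $\lambda$, $\theta$ and the step indices, so polynomially many such events may be intersected.

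We use Freedman's (1975) inequality. A centered real martingale $M$ with increments bounded by $K$ and predictable variance $V$ satisfies
$$
\mathsf P(|M|\ge t,\ V\le v)\le2\exp\{-t^2/(2v+2Kt)\}.
$$
Hence $|M|\preceq v^{1/2}+K$ on $\{V\le v\}$ with high probability. Complex martingales are split into real and imaginary parts.

**Proposition 1.** *Fix $\varepsilon\in(0,1/4)$ and a compact $\Theta'\subset O$. With high probability, for the sample and for a bootstrap sample:*

*(a) $\log L_{n,\lambda}$ extends holomorphically to $\{\theta\in\mathbb C^D:\operatorname{dist}(\theta,\Theta')<\sigma n^{-\varepsilon}\}$ and is bounded there by $n^2$;*

*(b) $\sup_{\Theta'}|R_\lambda|\preceq\rho$.*

### Weight functions and kernels

By Assumption 2, $g_\theta(s')\ge g_\theta(s)/2$ when $|s'-s|\le c(1+|s|)^{-C}$. Since $B$ has all moments, $g_\theta$ and its derivatives up to order $r$ decay faster than any power of $|s|$, uniformly in $\theta$. We can therefore choose $1\le b=n^{o(1)}$ so that $\mathsf P(B>b)$ is negligible and these functions are at most $n^{-2}f_0(s)$ for $|s|>b$.

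For real $\theta$ write $g=g_\theta$ and
$$
\bar g=g+n^{-2}f_0,\qquad G_i=\alpha f_0+i\bar g,\qquad \mathbb B=\{|x|\le2b\}.
$$
We use the following facts without comment:
$$
\bar g\le Cf_0,\qquad N_i\bar g\le CG_i,\qquad N_iG_n\le CnG_i .
$$
On $\mathbb B$ we also have $1/f_0\preceq1$ and $G_i\ge\sigma^{-d}$. The derivatives of $f_0$, $\bar g$ and $G_i$ up to order $r$, in $\theta$ as well as $s$, are bounded by $n^{o(1)}$ times the function itself.

Call a positive function $W$ *slowly varying* if $|\nabla\log W|\preceq1$. Identify a convolution operator $K$ with its signed measure, and use the submultiplicative norm
$$
\|K\|=\int e^{|z|/\sigma_1}|K|(dz).
$$
Then $\|H_v\|\le C$ for $v\le3v_1$. For slowly varying $W$, (7) gives
$$
\int|W(x-z)-W(x)|\,|K|(dz)\le n^{-c}\|K\|W(x),\qquad |K|*W\le\|K\|W. \tag{8}
$$

**Lemma 1.** *For $A\ge c\alpha$ and $0\le j\le i\le n$, let*
$$
T^A_{j,i}=\prod_{l=j+1}^i\Big(I+\frac{I-H_{2v_l}}{A+l-1}\Big).
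$$
*Then $\|T^A_{j,i}H_{v_j}\|\le C$ for $j\ge1$, and $\|T^A_{j,i}\|\le C(A+i)/(A+j)$.*

*Proof.* Let $\zeta\in\mathbb C^d$ satisfy $|\operatorname{Im}\zeta|\le2/\sigma_j$. For $l>j$ we have $|1-e^{-v_l\zeta\cdot\zeta}|\le C\min(1,v_l|\zeta|^2)$ and $A+l-1\ge cN_l$. Comparison with an integral gives
$$
\sum_{l>j}\min(1,v_l|\zeta|^2)/N_l\le C\log(2+\sigma_j|\zeta|).
$$
So the Fourier transform of $T^A_{j,i}H_{v_j}$ at $\zeta$ is bounded by $C(2+\sigma_j|\zeta|)^Ce^{-v_j|\operatorname{Re}\zeta|^2/2}$. Shifting the contour in the inversion formula bounds its kernel by $C\sigma_j^{-d}e^{-2|z|/\sigma_j}$. This proves the first claim. The second follows from the first and the telescoping identity
$$
\frac{A+j}{A+i}\,T^A_{j,i}=\prod_{l=j+1}^i\Big(I-\frac{H_{2v_l}}{A+l}\Big)=I-\frac1{A+i}\sum_{l=j+1}^iT^A_{l,i}H_{2v_l}.\qquad∎
$$

### Sampling

The following notion lets us treat the sample and the bootstrap sample together. The *tube* is the set $\{z\in\mathbb C^d:|\operatorname{Im}z|<\sigma/\log n\}$. A probability measure $\mu$ on $\{|x|\le b\}$ is *close to $g$* if, simultaneously for all bounded holomorphic $\psi$ on the tube,
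$$
\Big|\int\psi\,d\mu-\int\psi g\Big|\preceq\frac1n\int_{\mathbb B}|\psi|\,(\sigma^{-d}G_n)^{1/2}+\text{negligible}\cdot\sup_{\rm tube}|\psi|. \tag{9}
$$
Suppose $\|K\|\le C$ and $\sigma^2\le v\le3v_1$. Taking $\psi=(|K|*\varphi_v)(x-\cdot)$ in (9) gives
$$
|K|*\varphi_v*\mu\preceq G_n/n\quad\text{on }\mathbb B. \tag{10}
$$

**Lemma 2.** *If $\mu$ is close to $g$, then with high probability so is the empirical measure $\mu_n$ of $n$ independent draws from $\mu$.*

*Proof.* Fix $\varepsilon'>0$ and an integer $Q$, and put $h=\sigma n^{-\varepsilon'}$. Let $K$ be a smooth even function supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,Q$. Put $K_h=h^{-d}K(\cdot/h)$. By Cauchy's estimates,
$$
|\psi-K_h*\psi|\le C(n^{-\varepsilon'}\log n)^Q\sup_{\rm tube}|\psi|\quad\text{on }\mathbb R^d .
$$
Also $\int K_h*\psi\,d(\mu_n-\mu)=\int_{\mathbb B}\psi\,\{K_h*(\mu_n-\mu)\}$.

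Since $K_h^2\le Ch^{-2d}\sigma^d\varphi_{\sigma^2}$, Freedman's inequality and (10) give
$$
n|K_h*(\mu_n-\mu)|\preceq n^{d\varepsilon'}(\sigma^{-d}G_n)^{1/2}
$$
at each point of $\mathbb B$, with high probability. The left side has a polynomial Lipschitz constant, so a polynomial-size net extends this to all of $\mathbb B$. The resulting event does not depend on $\psi$. Letting $\varepsilon'\to0$ and $Q\varepsilon'\to\infty$ sufficiently slowly with $n$ gives (9) for $\mu_n$. ∎

Condition on the high-probability event that every $B(Y_i)\le b$. The conditional law of $S_\theta(Y)$ is within negligible total variation of $g$, so it is close to $g$. By Lemma 2, so is the law from which the bootstrap draws, with high probability. In both cases we may therefore assume, for a given real $\theta$, that the $Y_i$ are independent and identically distributed, that $B(Y_i)\le b$, and that $S_\theta(Y_i)$ has a law $\mu$ close to $g_\theta$.

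### Proof of Proposition 1

Fix a complex $\theta$ within distance $2\sigma n^{-\varepsilon}$ of $\Theta'$. Define $g$, $G_i$ and $S_i=S_{\operatorname{Re}\theta}(Y_i)$ at its real part. The recursion at $\theta$ receives the complex inputs $S_i+\tau_i$, where $|\tau_i|\preceq\sigma n^{-\varepsilon}$ by Cauchy's estimate. Put
$$
F_i=N_if_i,\qquad e_i=F_i/G_i-1,\qquad \delta=(\log n)^{-2}.
$$
Note that $e_0=0$. Let $i^*$ be the first $i\le n$ with $\|e_i\|_\infty>\delta$, or $n+1$ if there is none.

For real $z$ and complex $\tau$ with $|\tau|\le v^{1/2}$,
$$
|\varphi_v(z+\tau)-\varphi_v(z)|\le C|\tau|v^{-1/2}\varphi_{2v}(z).
$$
Suppose $\|e_{j-1}\|_\infty\le2\delta$, that $s,u$ are real, and that $|\tau|\le\sigma/\log n$. The last inequality and (8) give
$$
N_{j-1}m_{j-1}(s+\tau)=G_{j-1}(s)\{1+H_{v_j}e_{j-1}(s)+O(n^{-c}+|\tau|/\sigma)\}, \tag{11}
$$
$$
\pi_j(s,u)=\varphi_{v_j}(s-u)\{1+e_{j-1}(u)-H_{v_j}e_{j-1}(s)\}+O(\delta^2)\varphi_{3v_j}(s-u), \tag{12}
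$$
$$
|\pi_j(s+\tau,u)-\pi_j(s,u)|\le C(|\tau|/\sigma)\varphi_{3v_j}(s-u). \tag{13}
$$
In particular, the recursion is well defined through step $\min(i^*,n)$.

*Step 1: noise.* Write $\Pi_j\psi=\int\pi_j(s,\cdot)\psi(s)\,ds$ and $\xi_j=\pi_j(S_j,\cdot)-\Pi_jg$. Let $K_{j,i}$ be either $H_{v_j-v_{i+1}}$ or $T^\alpha_{j,i}H_{v_j}$, and put $k_j=|K_{j,i}|*\varphi_{3v_j}$. We claim that with high probability, for all $i\le\min(i^*,n)$ and all $x$,
$$
\Big|\sum_{j\le i}K_{j,i}\xi_j(x)\Big|\preceq\{\sigma^{-d}f_0(x)G_i(x)\}^{1/2},\qquad \sum_{j\le i}k_j(x-S_j)\preceq G_i(x). \tag{14}
$$

By Lemma 1, $\|K_{j,i}\|\le C$, and so $k_j(z)\le C\sigma^{-d}e^{-|z|/\sigma_1}$. For $x\notin\mathbb B$, both $k_j(x-S_j)$ and $k_j*g(x)$ are at most $Cn^{-2}f_0(x)$, and (14) follows.

Now fix $i$ and $x\in\mathbb B$, where $1/f_0(x)\preceq1$. The function
$$
\psi_j(s)=1\{j\le i^*\}\{K_{j,i}\pi_j(s,\cdot)\}(x)
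$$
is predictable. It is holomorphic on the tube and bounded there by $Ck_j(x-\operatorname{Re}s)$. By (8) and (9),
$$
\sum_{j\le i}\Big|\int\psi_j\,d\mu-\int\psi_jg\Big|\preceq\frac in\{\sigma^{-d}G_n(x)\}^{1/2}\preceq\{\sigma^{-d}G_i(x)\}^{1/2}.
$$
The martingale $\sum_{j\le i}\{\psi_j(S_j)-\int\psi_j\,d\mu\}$ has increments bounded by $C\sigma^{-d}$. By (10), its predictable variance is $\preceq\sigma^{-d}iG_n(x)/n\preceq\sigma^{-d}G_i(x)$. Freedman's inequality gives the first bound in (14) at $x$. The second sum in (14) has mean $\preceq G_i(x)$ by (10), and is treated in the same way.

The gradients of the kernels $K_{j,i}$ have $L^1$ norm at most $n^2$. Both sums therefore have polynomial Lipschitz constants in $x$, and a net completes the proof of (14).

*Step 2: stability.* Unrolling (3) gives
$$
F_i=\alpha H_{v_1-v_{i+1}}f_0+\sum_{j\le i}H_{v_j-v_{i+1}}\pi_j(S_j+\tau_j,\cdot).
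$$
By (8) and (12),
$$
\Pi_jg=\bar g\{1+(I-H_{2v_j})e_{j-1}+O(\delta^2)\}+O(n^{-2}f_0).
$$
By (7), (13) and (14), the $\xi_j$ and the shifts $\tau_j$ together contribute $O(n^{-c})G_i$ to $F_i$. Thus, for $i\le\min(i^*,n)$,
$$
e_i(x)=\frac{U_i(x)}{A(x)+i}+O(\delta^2),\qquad U_i=\sum_{j\le i}H_{v_j-v_{i+1}}(I-H_{2v_j})e_{j-1},
$$
where $A(x)=\alpha f_0(x)/\bar g(x)\ge c\alpha$.

Fix $x_0$, and put $A_0=A(x_0)$ and $z_i=e_i-U_i/(A_0+i)$. Since $|U_i|\le2i\delta$,
$$
|z_i(x)|\le C\delta^2+2\delta\,\Big|\frac{A(x)+i}{A_0+i}-1\Big|.
$$
The function $A+i$ is slowly varying, so (8) gives $|Kz_i(x_0)|\le C\delta^2\|K\|$ for every $K$.

By definition, $U_i=H_{v_i-v_{i+1}}\{U_{i-1}+(I-H_{2v_i})e_{i-1}\}$. Substitute $e_{i-1}=U_{i-1}/(A_0+i-1)+z_{i-1}$ and solve, to obtain
$$
U_i=\sum_{j\le i}H_{v_j-v_{i+1}}T^{A_0}_{j,i}(I-H_{2v_j})z_{j-1}.
$$
Lemma 1 now gives
$$
|e_i(x_0)|\le C\delta^2+C\delta^2\sum_{j\le i}(A_0+j)^{-1}\le C\delta^2\log n\le\delta/2
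$$
for large $n$. Since $x_0$ was arbitrary, $i^*=n+1$ with high probability.

*Step 3: accuracy.* In this step and the next, $\theta$ is real, so $\tau_j=0$. Put $E_i=N_i(m_i-g)$. By (4), $H_{v_i}\Pi_im_{i-1}=m_{i-1}$, and hence
$$
E_i=E_{i-1}+(I-H_{v_i}\Pi_i)E_{i-1}/N_{i-1}+H_{v_i}\xi_i .
$$
This identity is exact, which is the purpose of the convolution in (3). With $T=T^\alpha$, it yields
$$
E_i=\alpha T_{0,i}(m_0-g)+\sum_{j\le i}T_{j,i}H_{v_j}\Big\{\xi_j-\frac{(\Pi_j-H_{v_j})E_{j-1}}{N_{j-1}}\Big\}. \tag{15}
$$

To bound the first term, we use the iterated kernels $J_v=I-(I-H_v)^r$. Kruijer et al. (2010) use a related iteration to approximate densities by normal mixtures. The operator $J_v$ is $H_v$ times an operator of bounded norm, and $I-J_v$ annihilates polynomials of degree below $r$. Taylor's formula therefore gives, for $v\le v_1$,
$$
|(I-J_v)g|\preceq v^{r/2}\bar g,\qquad |(I-J_v)G_i|\preceq v^{r/2}G_i. \tag{16}
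$$

Choose $1=j_0<\dots<j_q=i$ with $j_k\le2j_{k-1}$ and $q\le C\log n$. Write $J^{(k)}=J_{v_{j_k}}$, and decompose
$$
g=J^{(0)}g+\sum_{k=1}^q(J^{(k)}-J^{(k-1)})g+(I-J^{(q)})g.
$$
We have $J^{(k)}-J^{(k-1)}=J^{(k)}(I-J^{(k-1)})-J^{(k-1)}(I-J^{(k)})$. So the $k$th summand is $H_{v_{j_k}}$ applied to a function whose absolute value is $\preceq\sigma_{j_k}^r\bar g$.

By Lemma 1, $\|\alpha T_{0,i}\|\le CN_i$ and
$$
\|\alpha T_{0,i}H_{v_j}\|\le\|\alpha T_{0,j}\|\,\|T_{j,i}H_{v_j}\|\le CN_j .
$$
Since $m_0=H_{v_1}f_0$ and $N_j\sigma_j^{2r}\le C\rho$, it follows that
$$
|\alpha T_{0,i}(m_0-g)|\preceq\alpha f_0+\max_{j\le i}N_j\sigma_j^r\bar g\le CW_i,\qquad W_i=(\rho f_0G_i)^{1/2}.
$$

The $W_i$ are slowly varying and increase with $i$. By (12), $|(\Pi_j-H_{v_j})\psi|\le C\delta H_{3v_j}|\psi|$. The number $X=\max_{0\le i\le n}\|E_i/W_i\|_\infty$ is finite by (11), and $|E_0|\le CW_0$. Equations (14) and (15) give $X\le n^{o(1)}+C\delta(\log n)X$. Hence, with high probability,
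$$
N_i|m_i-g|\preceq(\rho f_0G_i)^{1/2},\qquad 0\le i\le n. \tag{17}
$$

*Step 4: the likelihoods.* We show that, with high probability, both $\mu'=\mu$ and the empirical measure $\mu'=\mu_n$ of the $S_i$ satisfy
$$
\Big|\int\chi\,d\mu'\Big|+\int\chi^2\,d\mu'\preceq\rho/N_i \tag{18}
$$
for $\chi=\log(m_i/g)$ and all $0\le i\le n$. Put $\tilde g_i=J_{\sigma^2}G_i/N_i$, and split $\log(m_i/g)=\chi_i+\psi_i$, where
$$
\chi_i=\log(\tilde g_i/g),\qquad \psi_i=\log(m_i/\tilde g_i).
$$

First take $\mu'$ to be the law with density $g$. By (11) and (16), both $m_i$ and $\tilde g_i$ are comparable to $G_i/N_i$, and so are at least $cg$. Their integrals are $1+O(n^{-2})$. Their squared Hellinger distances from $g$ are $\preceq\rho/N_i$. For $m_i$ this follows from (17). For $\tilde g_i$ it follows from (16) and $\|G_i/N_i-g\|_1\le C\alpha/N_i$. For $t\ge-C$ we have
$$
t^2+|e^t-1-t|\le C'(e^{t/2}-1)^2 .
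$$
Hence (18) holds under $g$ for $\log(m_i/g)$ and for $\chi_i$, and therefore for $\psi_i$.

The function $\chi_i$ is nonrandom, and $|\chi_i(s)|\le C(1+|s|)^C$. So (18) for $\chi_i$ survives conditioning on $B\le b$. It then passes to an empirical measure by Freedman's inequality, the error being $\preceq\{\rho/(nN_i)\}^{1/2}+1/n\preceq\rho/N_i$. In the bootstrap case we apply this step twice.

The function $\psi_i$ is random, but it is holomorphic and bounded by one on the tube. This follows from (11) and from the corresponding estimate for $\tilde g_i$, which is a fixed linear combination of Gaussian convolutions of $G_i/N_i$. By (16) and (17), $|\psi_i|\preceq(\rho/G_i)^{1/2}$ on $\mathbb R^d$. Both $\mu$ and $\mu_n$ are close to $g$. Applying (9) to $\psi_i$ and $\psi_i^2$ shows that replacing $g$ by either measure costs at most
$$
n^{o(1)-1}\sup_{\mathbb B}(\rho\sigma^{-d}G_n/G_i)^{1/2}\preceq\rho/N_i .
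$$
This proves (18).

For the profile likelihood, $R_\lambda=n\int\log(m_n/g)\,d\mu_n$, so $|R_\lambda|\preceq\rho$. For the marginal likelihood, $R_\lambda=\sum_i\log(m_{i-1}/g)(S_i)$. Up to time $i^*$, the summands are $\preceq1$ in absolute value. By (18), the compensator and the predictable variance are both $\preceq\sum_i\rho/N_{i-1}\preceq\rho$. Freedman's inequality again gives $|R_\lambda|\preceq\rho$.

*Step 5: uniformity in $\theta$.* Define the shrinking domains
$$
\Omega_i=\{\theta\in\mathbb C^D:\operatorname{dist}(\theta,\Theta')<(2-i/n)\sigma n^{-\varepsilon}\},\qquad 0\le i\le n .
$$
With high probability, Step 2 holds on an $n^{-5}$-net of $\Omega_0$, and Step 4 holds on an $n^{-5}$-net of $\Theta'$. We show by induction that, throughout $\Omega_i$, each $F_i(u)$ is holomorphic in $\theta$ and $\|e_i\|_\infty\le2\delta$.

The claim is trivial for $i=0$. If it holds for $i-1$, then (11)–(13) show that $F_i(u)$ is holomorphic on $\Omega_{i-1}$ and bounded there by $n^2f_0(u)$. By Cauchy's estimate, the $\theta$-gradient of $F_i(u)/f_0(u)$ is at most $n^4$ within distance $n^{-5}$ of $\Omega_i$. Also $G_i\ge f_0$, and $\log G_i$ has $\theta$-gradient $\preceq1$. Comparison with the nearest net point gives $\|e_i\|_\infty\le\delta+O(1/n)$ on $\Omega_i$, completing the induction.

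On $\Omega_n$, each factor of either likelihood is holomorphic. By (11), it equals $1+o(1)$ times a positive number in $[n^{-2},C]$. Taking principal logarithms proves (a). By (a) and Assumptions 1 and 2, the gradient of $R_\lambda$ is at most $n^3$ within distance $n^{-5}$ of $\Theta'$. So (b) extends from the net to all of $\Theta'$. ∎

## Appendix 2: Proof of Theorem 1

Apply Proposition 1 with $\Theta'$ a compact neighborhood of $\Theta$ and with $\varepsilon$ small. The first assertion follows from (7). For the derivatives, we use holomorphy to replace differentiation by finite differences.

Fix a unit vector $e$, and let $\partial$ denote differentiation along it. For $k=1,2$, let
$$
D^k_hf(\theta)=h^{-k}\sum_{j=0}^Qc_{jk}f(\theta+jhe)
$$
be the formula that equals $\partial^kf(\theta)$ for polynomials of degree at most $Q$. Suppose $t\mapsto f(\theta+te)$ is holomorphic and bounded by $M$ for $|t|<t_0$, and that $Qh\le t_0/2$. Taylor's formula gives
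$$
|(D^k_h-\partial^k)f(\theta)|\le C_QMh^{-k}(h/t_0)^{Q+1}. \tag{19}
$$

Put $\gamma_\theta(y)=\log g_\theta\{S_\theta(y)\}$ and $\Gamma(\theta)=\mathsf E\gamma_\theta(Y)$. The function $\gamma_\theta(y)$ and its first two derivatives are continuous in $\theta$ and bounded by $CB(y)^C$.

**Lemma 3.** *For small $\varepsilon$ and sufficiently large $Q$, as $h\to0$,*
$$
(D^1_h-\partial)\Gamma(\theta_0)=O(h^{2r-1-C_0\varepsilon}),
$$
*where $C_0$ depends only on $r$ and $d$.*

*Proof.* We use the telescoping argument of Bernstein's inverse approximation theorem. Put $\eta_*=1/(2r+d)$. For small $\varepsilon$, the pair $(d\eta_*+\varepsilon,\eta_*)$ lies in $\mathcal T$. Apply Proposition 1 with this tuning at an auxiliary sample size $N$. Let $\Gamma_N(\theta)$ be the expectation of $N^{-1}\log L_{N,\lambda}(\theta)$ times the indicator of the high-probability event there.

Then $\Gamma_N$ is holomorphic and bounded by $N$ within distance $cN^{-\eta_*-\varepsilon}$ of $\Theta'$. By part (b) and the Cauchy–Schwarz inequality on the complementary event,
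$$
\sup_{\Theta'}|\Gamma_N-\Gamma|\le N^{-2r\eta_*+2\varepsilon}
$$
for large $N$.

Given a small $h$, choose $N$ with $h\asymp N^{-\eta_*-2\varepsilon}$. For large $Q$, (19) places both $D^1_h\Gamma_N(\theta_0)$ and $D^1_{h/2}\Gamma_N(\theta_0)$ within $N^{-2}$ of $\partial\Gamma_N(\theta_0)$. Hence
$$
|(D^1_h-D^1_{h/2})\Gamma(\theta_0)|\le Ch^{-1}N^{-2r\eta_*+2\varepsilon}+2N^{-2}\le Ch^{2r-1-C_0\varepsilon}.
$$
Sum this over $h,h/2,h/4,\dots$, and use $D_h^1\Gamma\to\partial\Gamma$. ∎

For each $\lambda$, choose $h$ of the form $n^{-j\varepsilon}$, with $j$ an integer and $\sigma n^{-3\varepsilon}\le h\le\sigma n^{-2\varepsilon}$. Only a bounded number of values of $h$ occur. With $\ell^\circ(\theta)=\sum_i\gamma_\theta(Y_i)$, we have
$$
\partial^kR_\lambda=(\partial^k-D_h^k)\log L_{n,\lambda}+D_h^kR_\lambda+(D_h^k-\partial^k)\ell^\circ. \tag{20}
$$

By Proposition 1(a) and (19), the first term in (20) is uniformly $o(1)$ with high probability, once $Q$ is large. By Proposition 1(b), the second term is $\preceq\rho\sigma^{-k}n^{3k\varepsilon}$. By (7) and $\eta<1/4$, this is $o(n^{1/2})$ for $k=1$ and $o(n)$ for $k=2$, provided $\varepsilon$ is small.

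Consider the third term with $k=2$. Uniformly on $\Theta$, it is at most $C\sum_i\omega(Y_i,Qh)$, where $\omega(y,\cdot)$ is the modulus of continuity of $\nabla^2\gamma_\theta(y)$ on $\Theta'$. Its expectation is $o(n)$ by dominated convergence.

For $k=1$ and $\theta=\theta_0$, the third term is a sum of $n$ terms bounded by $ChB(Y_i)^C$. Its variance is $O(nh^2)=o(n)$. By Lemma 3, its mean is $O(nh^{2r-1-C_0\varepsilon})$. This is $o(n^{1/2})$ for small $\varepsilon$, because $(2r-1)\eta$ exceeds $1/2$ by a fixed margin.

For the bootstrap sample, these expectations are unchanged, and the variance at most doubles. Finitely many directions $e$ determine the gradient and the Hessian, so the proof is complete. ∎
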